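# A short proof of weak convergence of the conditional copula process with a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gijbels, Omelka and Veraverbeke obtained a linear asymptotic representation and a Gaussian limit for the Nadaraya–Watson estimator of a conditional copula at a fixed value of a functional covariate. We give an elementary proof of this theorem, based on one fourth moment bound and on monotonicity. It needs no entropy theory, no asymptotics for quantile processes and no functional delta method. We keep the original conditions on the copula, kernel, small ball probabilities, bias and bandwidth, and drop one continuity assumption. We also state two boundary conditions that the original proof uses tacitly, and show that the theorem fails without them.

**AMS subject classifications:** Primary 62G05, 62H20; secondary 62G20.

**Keywords and phrases:** Asymptotic representation, conditional copula, dyadic rectangles, functional covariate, small ball probability.

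## 1. Introduction

Let $(\mathcal X_i,Y_{1i},Y_{2i})$, $i=1,\dots,n$, be independent copies of a triple $(\mathcal X,Y_1,Y_2)$, in which the responses $Y_1,Y_2$ are real and the covariate $\mathcal X$ lies in a separable Banach space $(\mathcal E,\|\cdot\|)$. Fix $\chi\in\mathcal E$ and write $H_\chi$ for the distribution function of $(Y_1,Y_2)$ given $\mathcal X=\chi$. Its marginals $F_{1\chi},F_{2\chi}$ are assumed to be continuous throughout. With $F^{-1}(t)=\inf\{y:F(y)\ge t\}$, the conditional copula is
$$C_\chi(u)=H_\chi\big(F_{1\chi}^{-1}(u_1),F_{2\chi}^{-1}(u_2)\big),\qquad u=(u_1,u_2)\in[0,1]^2 .$$

To estimate it, take a kernel $K$ and bandwidths $h_n\to0$, and put
$$D_i=\|\mathcal X_i-\chi\|,\qquad w_i=\frac{K(D_i/h_n)}{\sum_{k=1}^nK(D_k/h_n)},$$
with $w_i=1/n$ if the denominator vanishes. Let $H_{\chi h}(y_1,y_2)=\sum_i w_i\mathbb I\{Y_{1i}\le y_1,Y_{2i}\le y_2\}$, with marginals $F_{1\chi h},F_{2\chi h}$. The estimator is
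$$C_{\chi h}(u)=H_{\chi h}\big(F_{1\chi h}^{-1}(u_1),F_{2\chi h}^{-1}(u_2)\big).\tag{1}$$

For a real covariate, (1) was proposed by Gijbels et al. (2011) [7] and analysed by Veraverbeke et al. (2011) [11]. The functional case is Theorem 3 of Gijbels et al. (2012) [6], the result proved in detail in that paper and the subject of this one. That proof applies a central limit theorem for changing classes of functions (van der Vaart and Wellner, 1996 [10], Theorem 2.11.22) to Vapnik–Chervonenkis classes containing the estimated quantiles. It further needs consistency and an expansion of these quantiles, and ends with an appeal to Segers (2012) [9].

The shortest alternative that we can assemble from the literature applies the same central limit theorem to $H_{\chi h}$ and then uses the functional delta method. The required Hadamard differentiability of the copula mapping is due to Bücher and Volgushev (2013) [3] and was generalized by Neumeyer and Omelka (2023) [8]. On that route the work is done inside the two quoted theorems.

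The proof given here uses neither of them. It rests on three observations.

- Given the *distances* $D_1,\dots,D_n$, the weights are constants, the pairs of responses are independent, and the bias can be read off from the assumptions. The space $\mathcal E$ plays no further role.
- Dyadic rectangles of a fixed shape partition the unit square. Adding up fourth moments over each partition gives equicontinuity.
- The estimator lies between the values of a weighted empirical distribution function at two explicit points, and both values have the required expansion.

The devices behind these observations are classical. Conditioning on a real covariate is used in [11]. Dyadic chaining with moment bounds goes back to Kolmogorov and Chentsov; for increments over rectangles see Bickel and Wichura (1971) [2]. Locating a sample quantile by evaluating the empirical distribution function at nearby points is the idea of Bahadur (1966) [1] and Ghosh (1971) [5]. We treat the edges of the unit square as in [9], and compute the kernel constants as in Ferraty et al. (2007) [4]. The closest relative of our Lemma 2 is Theorem 1 of [8]. The contribution here is to combine these devices into a short and complete argument.

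The theorem is stated in Section 2. Section 3 discusses the two boundary conditions. The list of assumptions and the proof are in the Appendix. The results of [6] on general weights in $\mathbb R^d$ and on marginally transformed observations are not considered.

## 2. Functional covariate

### 2.1. Notations and regularity conditions

Let $\varphi(h)=P(D_1<h)$ be the small ball probability, and put
$$r_n=\sqrt{n\varphi(h_n)},\qquad \mathbb C_n=r_n(C_{\chi h}-C_\chi).$$
Write $C_\chi^{(j)}=\partial C_\chi/\partial u_j$. These derivatives lie in $[0,1]$, because a copula is nondecreasing and 1-Lipschitz in each argument. Where $u_j\in\{0,1\}$ they may be given any value in $[0,1]$. Define a bounded linear operator on $\ell^\infty([0,1]^2)$ by
$$Lf(u)=f(u)-C_\chi^{(1)}(u)f(u_1,1)-C_\chi^{(2)}(u)f(1,u_2).$$

Assumptions (F1)–(F4) and (R2) of [6] are recalled in the Appendix, with the constants $M_1,M_2,\widetilde M_\beta$. They concern, in this order, the small ball probability, the kernel, a bias expansion with leading term $s^\beta\vartheta_H$, the bandwidth, and the continuity of $C_\chi^{(j)}$. The two boundary conditions are:

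**(E)** For $j=1,2$, $\ \mathbb E\big[K(D_1/h_n)\,\mathbb I\{Y_{j1}>F_{j\chi}^{-1}(1)\}\big]=o(\varphi(h_n)/r_n)$.

**(S)** $K(1)\,P(D_1=h_n)=o(\varphi(h_n))$.

Condition (E) is automatic if both conditional marginals have support unbounded above. Condition (S) is automatic if $K(1)=0$ or if $D_1$ has no atoms.

### 2.2. Results for the estimator $C_{\chi h}$

**Theorem 1.** *Assume (F1)–(F4), (R2) and (E). Then, uniformly in $u\in[0,1]^2$,*
$$\mathbb C_n(u)=r_n\sum_{i=1}^nw_i\,\xi_i(u)+o_P(1),\tag{2}$$
*where*
$$\xi_i(u)=\mathbb I\{Y_{1i}\le F_{1\chi}^{-1}(u_1),Y_{2i}\le F_{2\chi}^{-1}(u_2)\}-C_\chi(u)-\sum_{j=1}^2C_\chi^{(j)}(u)\big[\mathbb I\{Y_{ji}\le F_{j\chi}^{-1}(u_j)\}-u_j\big].$$

*If in addition $r_nh_n^\beta\to H$ and (S) holds, then $\mathbb C_n$ converges in distribution in $\ell^\infty([0,1]^2)$ to the Gaussian process*
$$Z_\chi=\frac{\sqrt{M_2}}{M_1}\,LW_\chi+H\,\frac{\widetilde M_\beta}{M_1}\,B_\chi.\tag{3}$$
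*Here $W_\chi$ is the Brownian bridge with covariance $C_\chi(u\wedge v)-C_\chi(u)C_\chi(v)$, and*
$$B_\chi(u)=\vartheta_H\big(F_{1\chi}^{-1}(u_1),F_{2\chi}^{-1}(u_2)\big)-C_\chi^{(1)}(u)\,\vartheta_H\big(F_{1\chi}^{-1}(u_1),\infty\big)-C_\chi^{(2)}(u)\,\vartheta_H\big(\infty,F_{2\chi}^{-1}(u_2)\big).$$

**Remark 1.** Assumption (F0) of [6], the continuity of $H_\chi$ in the covariate, is not needed. The factor $H$ in (3) is missing from formula (20) of [6]. This is a misprint, as the discussion following that formula shows.

**Remark 2.** Conditions (E) and (S) are not among the printed hypotheses of [6], but both are asserted in the proof given there. Condition (S) is equivalent to the last equality of its display (B10). Condition (E) is the claim, made after its display (B22), that the mean of the marginal process is negligible at the upper end of $[0,1]$. So the two conditions exclude no case in which the original argument is valid. Without them the printed statement is false, as we show next.

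## 3. Further discussion

In both examples $\mathcal E=\mathbb R$, $\chi=0$, $\beta=1$ and $K=\mathbb I_{[0,1]}$, so that $M_1=M_2=1$. Further, $C_\chi(u)=u_1u_2$, and all printed hypotheses of Theorem 3 of [6] hold.

*Condition (E).* Let $\mathcal X$ be uniform on $[0,1]$ and $h_n=n^{-1/3}$, so that $r_nh_n=1$. Given $\mathcal X=s$, let $(Y_1,Y_2)$ be uniform on $[0,1]^2$ with probability $1-s$, and uniform on $[2,3]^2$ otherwise. Then (F3) holds with $\vartheta(u)=-u_1u_2$.

Take $u=(1-1/n,1/2)$. The estimator is the ordinary empirical copula of about $n^{2/3}$ points without ties, so $\mathbb C_n(u)=o_P(1)$. Given $\mathcal X_i=s$, the variable $\xi_i(u)$ has mean $su_1/2$ and second moment at most $s+1/n$. Hence $r_n\sum_iw_i\xi_i(u)\to1/4$ in probability, and (2) fails.

*Condition (S).* Let $P(\mathcal X=1/k)=2^{-k}$ for $k\ge1$, and let $(Y_1,Y_2)$ be uniform on $[0,1]^2$ and independent of $\mathcal X$. Take $1/h_n=\lfloor\log_2(n/\log n)\rfloor$. Then $r_n^2$ is of order $\log n$, $H=0$, and $P(D_1=h_n)=\varphi(h_n)$. The estimator is the empirical copula of about $2r_n^2$ points. The limit is therefore $2^{-1/2}LW_\chi$ rather than $LW_\chi$.

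## Appendix: Assumptions and proof

### Regularity assumptions for Theorem 1

**(F1)** For every $s\in[0,1]$, the ratio $\varphi(hs)/\varphi(h)$ has a limit $\tau_0(s)$ as $h\to0_+$.

**(F2)** The kernel $K$ vanishes outside $[0,1]$ and has a continuous derivative $K'\le0$ on $[0,1)$. As usual it is understood that $K\ge0$ and $K(1)=K(1-)$. With
$$M(g)=g(1)-\int_0^1g'(s)\tau_0(s)\,ds,$$
put $M_1=M(K)$, $M_2=M(K^2)$ and $\widetilde M_\beta=M(s^\beta K(s))$. It is required that $M_1>0$.

**(F3)** For some $\beta>0$, uniformly in $y\in[-\infty,\infty]^2$,
$$P(Y_{11}\le y_1,Y_{21}\le y_2\mid D_1=s)-H_\chi(y)=s^\beta\vartheta_H(y)+o(s^\beta),\qquad s\to0_+,$$
and $\vartheta(u)=\vartheta_H(F_{1\chi}^{-1}(u_1),F_{2\chi}^{-1}(u_2))$ is continuous on $[0,1]^2$.

**(F4)** $r_n\to\infty$ and $r_nh_n^\beta=O(1)$.

**(R2)** For $j=1,2$, the derivative $C_\chi^{(j)}$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$.

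The left-hand side in (F3) equals $\mathbb E[H_{\mathcal X_1}(y)-H_\chi(y)\mid D_1=s]$, which is the form used in [6]. It vanishes at $s=0$. Fixing one small $s$ shows that $\vartheta_H$ is bounded.

### Proof of Theorem 1

We abbreviate $r=r_n$, $h=h_n$ and $C=C_\chi$. The letter $c$ denotes nonrandom constants, independent of $n$, that may change from line to line. We use the maximum norm $|\cdot|$ on $\mathbb R^2$ and put $\omega(f;\delta)=\sup_{|u-v|\le\delta}|f(u)-f(v)|$. Probabilities are outer probabilities where necessary.

Apart from the Lindeberg theorem, Slutsky's lemma and the continuous mapping theorem, we use only the basic criterion for weak convergence ([10], Theorems 1.5.4 and 1.5.7). It says the following. Suppose that the finite-dimensional distributions of bounded processes $f_n$ on $[0,1]^2$ converge and that
$$\lim_{\delta\to0}\limsup_{n\to\infty}P\big(\omega(f_n;\delta)\ge\varepsilon\big)=0\quad\text{for every }\varepsilon>0.\tag{A1}$$
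Then $f_n$ converges in distribution in $\ell^\infty([0,1]^2)$ to a tight process with the limiting finite-dimensional distributions.

#### Weights and bias

Let $g$ be one of $K$, $K^2$ and $s^\beta K(s)$, and put $S_n(g)=r^{-2}\sum_ig(D_i/h)\mathbb I\{D_i<h\}$. The derivative $g'$ is integrable, and $g(t)=g(1)-\int_0^1g'(s)\mathbb I\{t<s\}\,ds$ for $0\le t<1$. By (F1) and dominated convergence,
$$\mathbb ES_n(g)=g(1)-\int_0^1g'(s)\frac{\varphi(hs)}{\varphi(h)}\,ds\to M(g),\qquad \operatorname{Var}S_n(g)\le\frac{\sup g^2}{r^2}\to0.\tag{A2}$$
Thus the event $\Omega_n=\{S_n(K)\ge M_1/2\}$, which depends only on the distances, has probability tending to one. **From now on we work on $\Omega_n$.** There
$$0\le w_i\le c\,r^{-2}K(D_i/h)\le c\,r^{-2},\qquad \sum_iw_i=1,\qquad \lambda_n:=r\sum_iw_iD_i^\beta\le rh^\beta\le c.\tag{A3}$$

Let $\mathbb E_D$ denote expectation given $D_1,\dots,D_n$. Under this conditioning the pairs $(Y_{1i},Y_{2i})$ are independent. Put $Q_j(t)=F_{j\chi}^{-1}(t)$ for $t<1$ and $Q_j(1)=\infty$, and note that $Q_j(0)=-\infty$. Define
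$$G_n(u)=H_{\chi h}\big(Q_1(u_1),Q_2(u_2)\big),\qquad\alpha_n=r(G_n-C),\qquad b_n=\mathbb E_D\alpha_n,\qquad\nu_n=\alpha_n-b_n.$$
All four functions vanish when $u_1u_2=0$.

Replacing $F_{j\chi}^{-1}$ by $Q_j$ affects only the observations counted in
$$\rho_n=r\sum_iw_i\,\mathbb I\{Y_{1i}>F_{1\chi}^{-1}(1)\text{ or }Y_{2i}>F_{2\chi}^{-1}(1)\}.$$
By (A3) and (E), $\mathbb E[\rho_n\mathbb I_{\Omega_n}]\to0$. So $\rho_n$ and $\mathbb E_D\rho_n$ are $o_P(1)$, and
$$\sup_u\Big|r\sum_iw_i\xi_i(u)-L\alpha_n(u)\Big|\le3\rho_n=o_P(1).\tag{A4}$$
By (F3) and (F4), $b_n(u)=\lambda_n\vartheta_H(Q_1(u_1),Q_2(u_2))+o(1)$ uniformly in $u$, and likewise $\sup|b_n-\lambda_n\vartheta|\le\mathbb E_D\rho_n+o(1)$. Hence
$$\sup|b_n|\le c,\qquad\omega(b_n;\delta)\le c\,\omega(\vartheta;\delta)+o_P(1).\tag{A5}$$

#### Step 1 – Equicontinuity of $\alpha_n$

**Lemma 1.** *Under (F1)–(F4) and (E), the processes $\alpha_n$ satisfy (A1).*

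*Proof.* Write $f(A)$ for the increment of a function $f$ over a rectangle $A=(s_1,t_1]\times(s_2,t_2]$, and put $\mu=\mathbb E_DG_n=C+b_n/r$. We have $G_n(A)=\sum_iw_iI_i$, where
$$I_i=\mathbb I\{Q_j(s_j)<Y_{ji}\le Q_j(t_j),\ j=1,2\}.$$
So, given the distances, $\nu_n(A)$ is the sum of the independent centred variables $\zeta_i=rw_i(I_i-\mathbb E_DI_i)$. By (A3), $|\zeta_i|\le c/r$ and $\sum_i\mathbb E_D\zeta_i^2\le c\,\mu(A)$. Therefore
$$\mathbb E_D\,\nu_n(A)^4\le3\Big(\sum_i\mathbb E_D\zeta_i^2\Big)^2+\sum_i\mathbb E_D\zeta_i^4\le c\,\mu(A)\big\{\mu(A)+r^{-2}\big\}.\tag{A6}$$

Choose $m$ with $2^m\le r^2<2^{m+1}$. For $0\le k,l\le m$, a *cell of type $(k,l)$* is a product of two half-open dyadic subintervals of $(0,1]$, of lengths $2^{-k}$ and $2^{-l}$. Let $\Delta_{kl}$ be the maximum of $|\nu_n(A)|$ over these cells. Since $C$ has uniform marginals, (A5) shows that each of them satisfies
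$$\mu(A)+r^{-2}\le2^{-(k\vee l)}+c/r\le c\,2^{-(k\vee l)/2}.$$
The masses $\mu(A)$ of the cells of one type add up to one. Summing (A6) over these cells gives $\mathbb E_D\Delta_{kl}^4\le c\,2^{-(k\vee l)/2}$. By Jensen's inequality,
$$T_p:=\sum_{p\le k\vee l\le m}\Delta_{kl}\qquad\text{satisfies}\qquad\mathbb E_DT_p\le c\sum_{q\ge p}(2q+1)2^{-q/8}.\tag{A7}$$

An interval $(s,t]\subset(0,1]$ with endpoints in $2^{-m}\mathbb Z$ is the disjoint union of its maximal dyadic subintervals. These have length at least $2^{-m}$. At most two of them have the same length, since among three the middle one would have its parent inside $(s,t]$.

Now let $u',v'$ be points of the grid $(2^{-m}\mathbb Z)^2\cap[0,1]^2$ with $|u'-v'|\le2^{-p}$. Changing one coordinate at a time gives $\nu_n(u')-\nu_n(v')=\pm\nu_n(A_1)\pm\nu_n(A_2)$, where $A_1,A_2$ are grid rectangles, each with a side of length at most $2^{-p}$. Each of them is a disjoint union of cells with $k\vee l\ge p$, at most four of each type. Hence
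$$|\nu_n(u')-\nu_n(v')|\le8T_p .$$

Finally, let $m\ge p+2$ and take any $u,v$ with $|u-v|\le2^{-p-1}$. Round $u$ up to a grid point $u'$ and $v$ down to a grid point $v'$, so that $|u'-v'|\le2^{-p}$. As $G_n$ is nondecreasing and $C$ is Lipschitz,
$$\alpha_n(u)-\alpha_n(v)\le\alpha_n(u')-\alpha_n(v')+4r2^{-m}.$$
The roles of $u$ and $v$ can be exchanged, so
$$\omega(\alpha_n;2^{-p-1})\le8T_p+\omega(b_n;2^{-p})+8/r.$$
Let $n\to\infty$ and then $p\to\infty$. The lemma follows from (A7) with Markov's inequality, and from (A5) with the uniform continuity of $\vartheta$. $\square$

#### Step 2 – Asymptotic representation of $\mathbb C_n$

This step is deterministic.

**Lemma 2.** *Assume (R2) and $r_n\to\infty$, and let $\varepsilon>0$ and $0<\delta<1/2$. For all $n$ beyond a nonrandom index, $\omega(\alpha_n;\delta)<\varepsilon$ implies $\sup|\mathbb C_n-L\alpha_n|\le7\varepsilon$.*

*Proof.* Put $a_j(t)=r\{F_{j\chi h}(Q_j(t))-t\}$, so that $a_1(t)=\alpha_n(t,1)$ and $a_2(t)=\alpha_n(1,t)$. Since $a_j(0)=a_j(1)=0$,
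$$|a_j|\le\varepsilon\lceil1/\delta\rceil\ \text{ on }[0,1],\qquad|a_j|<\varepsilon\ \text{ outside }[\delta,1-\delta].\tag{A8}$$
Take $n$ so large that $\eta_n=\varepsilon(\lceil1/\delta\rceil+1)/r\le\delta/2$. Fix $u$, and define points $v^+$ and $v^-$ by
$$v_j^\pm=u_j+\frac{-a_j(u_j)\pm\varepsilon}{r},\quad\text{truncated to }[0,1].$$
Then $|v^\pm-u|\le\eta_n$. We claim that
$$Q_j(v_j^-)\le F_{j\chi h}^{-1}(u_j)\le Q_j(v_j^+).\tag{A9}$$

If $v_j^\pm$ is not truncated, then
$$r\big\{F_{j\chi h}(Q_j(v_j^\pm))-u_j\big\}=a_j(v_j^\pm)-a_j(u_j)\pm\varepsilon .$$
This is strictly positive for the upper sign and strictly negative for the lower sign, which gives the corresponding inequality in (A9). Truncation can occur only if $u_j\notin[\delta,1-\delta]$. In that case (A8) shows that $v_j^+$ is shifted upwards from $u_j$ and $v_j^-$ downwards. A truncated value is thus $v_j^+=1$ or $v_j^-=0$, and its inequality is trivial because $Q_j(1)=\infty$ and $Q_j(0)=-\infty$.

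Applying $H_{\chi h}$ to (A9) gives
$$G_n(v^-)\le C_{\chi h}(u)\le G_n(v^+).$$
So it suffices to show that $r\{G_n(v)-C(u)\}$ is within $7\varepsilon$ of $L\alpha_n(u)$ for $v=v^\pm$. By the mean value theorem, applied to one coordinate at a time, there are points $z_1,z_2\in[0,1]^2$ within $\eta_n$ of $u$ such that
$$r\{G_n(v)-C(u)\}-L\alpha_n(u)=\big[\alpha_n(v)-\alpha_n(u)\big]+\sum_{j=1}^2\Big[r(v_j-u_j)\,C^{(j)}(z_j)+a_j(u_j)\,C^{(j)}(u)\Big].$$
The first bracket is smaller than $\varepsilon$ in absolute value. For the $j$th summand there are two cases.

- If $u_j\notin[\delta,1-\delta]$, then $|a_j(u_j)|<\varepsilon$ and $r|v_j-u_j|\le2\varepsilon$. The summand is at most $3\varepsilon$ in absolute value.
- If $u_j\in[\delta,1-\delta]$, then $r(v_j-u_j)=-a_j(u_j)\pm\varepsilon$. The summand is at most $\varepsilon+\varepsilon\lceil1/\delta\rceil\,|C^{(j)}(z_j)-C^{(j)}(u)|$ in absolute value. By (R2), $C^{(j)}$ is uniformly continuous on $\{\delta/2\le u_j\le1-\delta/2\}$. Since $\eta_n\to0$, the bound is at most $3\varepsilon$ beyond an index that depends neither on $u$ nor on the data.

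The total is at most $7\varepsilon$. $\square$

Lemmas 1 and 2 give $\sup|\mathbb C_n-L\alpha_n|=o_P(1)$. Together with (A4), this proves (2).

#### Step 3 – The limiting process

Assume now (S) and $rh^\beta\to H$. By (S), adding the terms with $D_i=h$ changes $S_n(g)$ by $o_P(1)$. Hence (A2) gives
$$r^2\sum_iw_i^2\xrightarrow{P}V^2:=\frac{M_2}{M_1^2},\qquad\lambda_n\xrightarrow{P}H\frac{\widetilde M_\beta}{M_1}.$$
By (A4) and (F3), uniformly on $[0,1]^2$,
$$Lb_n=r\sum_iw_i\,\mathbb E_D\xi_i+o_P(1)=\lambda_nB_\chi+o_P(1)=H\frac{\widetilde M_\beta}{M_1}B_\chi+o_P(1).$$

Given the distances, $\nu_n$ is a sum of independent centred processes bounded by $c/r$. By (F3), for fixed $u$ and $v$,
$$\mathbb E_D\,\nu_n(u)\nu_n(v)=r^2\sum_iw_i^2\big\{C(u\wedge v)-C(u)C(v)+O(h^\beta)\big\}\xrightarrow{P}V^2\{C(u\wedge v)-C(u)C(v)\}.$$
Fix finitely many points of $[0,1]^2$. Every subsequence has a further subsequence along which the corresponding conditional covariances and $\mathbb I_{\Omega_n}$ converge almost surely. Along it the Lindeberg theorem applies conditionally, because $c/r\to0$. Taking expectations of the conditional characteristic functions shows that the finite-dimensional distributions of $\nu_n$ converge to those of $VW_\chi$.

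By Lemma 1 and (A5), $\nu_n=\alpha_n-b_n$ satisfies (A1). It therefore converges in distribution to $VW_\chi$ in $\ell^\infty([0,1]^2)$. Since $L$ is continuous and $\mathbb C_n=L\nu_n+Lb_n+o_P(1)$, the process $\mathbb C_n$ converges in distribution to (3). $\square$
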